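# On a Necessary and Sufficient Condition for the Natural Residual Function to Be Level-Bounded for Every Closed Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yamashita and Fukushima proved that the natural residual function of a variational inequality problem is level-bounded when the underlying mapping is strongly coercive. We introduce a strictly weaker property, called ray coercivity. For an arbitrary mapping on $R^n$, we prove that ray coercivity is necessary and sufficient for the natural residual function to be level-bounded for every nonempty closed convex feasible set. An associated modulus gives the exact threshold below which the level sets are bounded for all such sets. Strong coercivity turns out to characterize level-boundedness that is uniform over the sets containing a given point. We also give exact conditions for the class of Cartesian product sets and, when the mapping is continuous and monotone, for each individual set.

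**Key words:** *variational inequality problem, natural residual, level-boundedness, ray coercivity, recession cone*

**Mathematics Subject Classification:** *47J20, 49J40, 90C33*

## 1 Introduction

This paper determines the mappings whose natural residual function is level-bounded for every choice of the feasible set. Let $\mathcal C$ be the family of nonempty closed convex subsets of $R^n$. Given $F:R^n\to R^n$ and $S\in\mathcal C$, the variational inequality problem (VIP) [4] asks for a point $x\in S$ with

$$\langle F(x),y-x\rangle\ge 0\quad\forall y\in S. \tag{1}$$

No regularity of $F$ is required unless we say so.

Let $P_S$ be the Euclidean projection onto $S$. The solutions of (1) are the zeros of the natural residual function

$$r_S(x):=\|x-P_S(x-F(x))\|.$$

This function is level-bounded if all the sets $\{x\mid r_S(x)\le\alpha\}$ are bounded, a property that keeps the iterates of a descent method bounded. The D-gap function [8] lies between two positive multiples of $r_S^2$ (see [7, Lemma 3.1]), so our criteria for level-boundedness apply to it as well.

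Peng and Fukushima [9] proved level-boundedness for strongly monotone $F$. Yamashita and Fukushima [13, Theorem 3.1] weakened the hypothesis to strong coercivity, and theirs is the closest earlier result. The same coercivity on $R^n$ is used in later work on error bounds for nonmonotone problems [6, 7]. Other criteria rely on additional structure. Tseng [12] treats linear complementarity problems through $R_0$-matrices, and Kanzow and Fukushima [5] treat uniform P-functions on boxes. For Lipschitz continuous $F$, Arefizadeh and Nedić [1, Lemma 5] deduce the coercivity of $r_S$ on $S$ from that of the normal map. To our knowledge, the mappings for which the conclusion of [13, Theorem 3.1] holds for all $S$ have not been characterized.

We show that they are exactly the ray coercive mappings defined in Section 2. This class contains polynomial mappings that are not even weakly coercive. For a given $S$, ray coercivity is needed only in the recession directions of $S$. When it fails in some direction, we construct a feasible set for which the residual has an unbounded level set. The characterization also makes the property decidable for polynomial mappings with rational coefficients.

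## 2 Ray Coercivity

This section defines ray coercivity and compares it with the following notions from [13].

**Definition 2.1.** *The mapping $F$ is weakly coercive if*

$$\lim_{\|x\|\to\infty}\frac{\langle F(x),x-y\rangle}{\|x-y\|}=+\infty \tag{2}$$

*for some $y\in R^n$, and strongly coercive if (2) holds for every $y\in R^n$.*

As in [10], we write $x^k\to\operatorname{dir}d$ if $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$. The letter $d$ always denotes a unit vector, and $S^\infty$ denotes the recession cone of $S$. We use three standard facts about $S\in\mathcal C$:

- $P_S$ is nonexpansive.
- A point $z\in S$ equals $P_S(p)$ if and only if $\langle p-z,v-z\rangle\le0$ for all $v\in S$.
- If $z^k\in S$ and $z^k\to\operatorname{dir}d$, then $d\in S^\infty$.

An example shows what an exact condition must detect. For $x\in R^2$, put $q(x)=x_1-x_2^2$ and $a(x)=q(x)^2-1$, and let

$$F_\pm(x)=a(x)\begin{pmatrix}x_1\\x_2\end{pmatrix}\pm2x_2\begin{pmatrix}-x_2\\x_1\end{pmatrix}. \tag{3}$$

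On the parabola $q=0$ we have $\langle F_\pm(x),x-y\rangle=-\|x\|^2+O(\|x\|^{3/2})$ for each $y$. Hence neither mapping is weakly coercive.

Take $F=F_-$, $S=\{x\mid x_1\ge x_2^2\}$ and $x=(s^2,s)^T$. The vector

$$u:=F_-(x)+(1/2,0)^T=(s^2+1/2)(1,-2s)^T$$

is an inward normal to $S$ at $x$. Thus $P_S(x-u)=x$ and $r_S(x)\le1/2$ for all $s$, so $r_S$ is not level-bounded. We shall see that the residual of $F_+$ is level-bounded for every $S$. Since $F_+$ and $F_-$ have the same values of $\langle F(x),x\rangle$ and $\|F(x)\|$, no condition on these two quantities alone can be exact.

We therefore replace the reference point in (2) by a ray. For $f,x,y\in R^n$, let

$$\kappa_d(f;x,y):=\sup_{t\ge0}\frac{\max\{\langle f,x-y-td\rangle,0\}}{\|x-y-td\|},$$

where $0/0:=0$. Taking $t=0$ and $t\to\infty$, we obtain for $x\ne y$

$$\max\left\{\frac{\langle f,x-y\rangle}{\|x-y\|},\,-\langle f,d\rangle\right\}\le\kappa_d(f;x,y)\le\|f\|. \tag{4}$$

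**Definition 2.2.** *The modulus $m_F(d)\in[0,+\infty]$ is the infimum of*

$$\sup_j\ \limsup_{k\to\infty}\ \kappa_d(F(x^k);x^k,y^j)$$

*over all sequences $\{x^k\}$ and $\{y^k\}$ with $x^k\to\operatorname{dir}d$ and $\|x^k-y^k\|\to0$. The mapping $F$ is ray coercive in the direction $d$ if $m_F(d)=+\infty$. It is ray coercive if this holds for every $d$.*

By (4), strong coercivity implies ray coercivity. The converse is false, because $F_+$ is ray coercive. To verify this, fix $y$ and let $x^k\to\operatorname{dir}d$. If $a(x)\ge1$, then $x_2^2\le\|x\|+|q(x)|\le a(x)^2(\|x\|+2)$, and so

$$\langle F_\pm(x),x-y\rangle\ge a(x)\|x\|\left(\|x\|-\|y\|-2\|y\|\sqrt{\|x\|+2}\right). \tag{5}$$

Thus the first lower bound in (4) tends to $+\infty$ along any subsequence with $a(x^k)\ge1$. Along a subsequence with $a(x^k)<1$, the numbers $q(x^k)$ are bounded. Then $d=(1,0)^T$ and

$$\langle F_+(x^k),d\rangle=(a(x^k)-2)x_1^k+2q(x^k)\to-\infty,$$

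so the second lower bound in (4) tends to $+\infty$. Hence $m_{F_+}(d)=+\infty$.

The next two lemmas describe $\kappa_d$ through perturbations of $f$.

**Lemma 2.1** *Let $M\ge0$. Then $\kappa_d(f;x,y)\le M$ if and only if there is a vector $u$ such that*

$$\|u-f\|\le M,\qquad\langle u,d\rangle\ge0,\qquad\langle u,x-y\rangle\le0.$$

*Proof.* If such a $u$ exists, then for every $t\ge0$,

$$\langle f,x-y-td\rangle\le\langle f-u,x-y-td\rangle\le M\|x-y-td\|.$$

Conversely, suppose that $\kappa_d(f;x,y)\le M$, and let $K$ be the closed convex cone generated by $y-x$ and $d$. The inequality $-\langle f,v\rangle\le M\|v\|$ holds for $v=y-x+td$ with $t\ge0$. By homogeneity and continuity, it holds on $K$. Put $p=P_K(-f)$ and $u=f+p$. Since $K$ is a cone, we have $\langle u,v\rangle\ge0$ for all $v\in K$, and $\langle u,p\rangle=0$. Finally, $\|p\|^2=-\langle f,p\rangle\le M\|p\|$ gives $\|u-f\|\le M$. □

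**Lemma 2.2** *Let $x^k\to\operatorname{dir}d$ and $\|x^k-y^k\|\to0$, and let $\{f^k\}\subseteq R^n$ satisfy*

$$\sup_j\ \limsup_{k\to\infty}\ \kappa_d(f^k;x^k,y^j)<M<+\infty. \tag{6}$$

*Then $U_k:=\{u\mid\|u-f^k\|\le M,\ \langle u,d\rangle\ge0\}$ is nonempty for large $k$. If $u^k$ minimizes $\langle u,x^k\rangle$ over $U_k$, then for each $j$,*

$$\langle u^k,x^k-y^j\rangle\le2M\|y^j\|\quad\text{for all large }k. \tag{7}$$

*Proof.* Fix $j$. For large $k$, Lemma 2.1 gives $\tilde u^k\in U_k$ with $\langle\tilde u^k,x^k\rangle\le\langle\tilde u^k,y^j\rangle$. By the minimality of $u^k$,

$$\langle u^k,x^k-y^j\rangle\le\langle\tilde u^k-u^k,y^j\rangle\le2M\|y^j\|.\qquad\square$$

We now give an equivalent form of ray coercivity that involves only one sequence. Define

$$g_{M,d}(x):=\inf\{\langle u,x\rangle\mid\|u-F(x)\|\le M,\ \langle u,d\rangle\ge0\}.$$

This function has a closed form. For $x\neq0$, $f=F(x)$ and $p=x-\langle x,d\rangle d$,

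$$g_{M,d}(x)=\begin{cases}+\infty&\text{if }\langle f,d\rangle<-M,\\ \langle f,x\rangle-M\|x\|&\text{if }\langle f,d\rangle\ge M\langle x,d\rangle/\|x\|,\\ \langle f,p\rangle-\sqrt{M^2-\langle f,d\rangle^2}\,\|p\|&\text{otherwise.}\end{cases}$$

In the second case the minimizer over the ball is feasible, and in the third the constraint $\langle u,d\rangle\ge0$ is active.

**Theorem 2.1** *The mapping $F$ fails to be ray coercive in the direction $d$ if and only if some sequence $x^k\to\operatorname{dir}d$ satisfies one of the following conditions.*

*(a) $\{F(x^k)\}$ is bounded.*

*(b) $\|F(x^k)\|\to\infty$, $F(x^k)/\|F(x^k)\|$ converges to a vector $w$, and there are $M>0$ and $c\in[-\infty,+\infty)$ such that*

$$\lim_{k\to\infty}\frac{g_{M,d}(x^k)}{\|F(x^k)\|}=c\le\liminf_{k\to\infty}\langle w,x^k\rangle.$$

*Proof.* Suppose that $m_F(d)<+\infty$, and choose sequences and a number $M$ as in Lemma 2.2 with $f^k=F(x^k)$. If $\{f^k\}$ has a bounded subsequence, we obtain (a). Otherwise, pass to a subsequence along which $f^k/\|f^k\|\to w$ and $g_{M,d}(x^k)/\|f^k\|\to c\in[-\infty,+\infty]$. We have $g_{M,d}(x^k)=\langle u^k,x^k\rangle$ and $u^k/\|f^k\|\to w$. Dividing (7) by $\|f^k\|$ gives $c\le\langle w,y^j\rangle$ for every $j$. Since $\|x^j-y^j\|\to0$, (b) follows.

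Conversely, (a) implies $m_F(d)<+\infty$ by (4). Under (b), put

$$y^j=x^j+\left(\max\{c-\langle w,x^j\rangle,0\}+1/j\right)w.$$

Then $\|x^j-y^j\|\to0$ and $\langle w,y^j\rangle>c$. For large $k$, let $u^k$ attain $g_{M,d}(x^k)$. For each $j$,

$$\lim_{k\to\infty}\frac{\langle u^k,x^k-y^j\rangle}{\|F(x^k)\|}=c-\langle w,y^j\rangle<0.$$

Lemma 2.1 now gives $m_F(d)\le M$. □

## 3 Characterization of Level-Boundedness

The following theorem is our main result.

**Theorem 3.1** *Let $F:R^n\to R^n$ be any mapping. Then $r_S$ is level-bounded for every $S\in\mathcal C$ if and only if $F$ is ray coercive. More precisely, the following hold for each real $\alpha\ge0$.*

*(a) If $S\in\mathcal C$ and $\alpha<m_F(d)$ for every unit vector $d\in S^\infty$, then $\{x\mid r_S(x)\le\alpha\}$ is bounded.*

*(b) If $\alpha>m_F(d)$, then there is an $S\in\mathcal C$ with $S^\infty=R_+d$ for which $\{x\mid r_S(x)\le\alpha\}$ is unbounded.*

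The proof rests on two lemmas. The first refines a device from the proof of [13, Theorem 3.1], where a feasible point is translated by the residual vector.

**Lemma 3.1** *Let $S\in\mathcal C$, $x^k\to\operatorname{dir}d$ and $\{f^k\}\subseteq R^n$. Suppose that $\|x^k-P_S(x^k-f^k)\|\le M$ for all $k$. Then $d\in S^\infty$. Moreover, after passing to a subsequence, there are points $y^k$ with $\|x^k-y^k\|\to0$ such that, for each $j$, we have $\kappa_d(f^k;x^k,y^j)\le M$ for all large $k$.*

*Proof.* Put $z^k=P_S(x^k-f^k)$, $e^k=x^k-z^k$ and $u^k=f^k-e^k$. Then $\|u^k-f^k\|=\|e^k\|\le M$ and

$$\langle u^k,v-z^k\rangle\ge0\quad\forall v\in S. \tag{8}$$

Since $z^k\to\operatorname{dir}d$, we have $d\in S^\infty$. Taking $v=z^k+d$ in (8) gives $\langle u^k,d\rangle\ge0$.

Write $u^k=\lambda_kw^k$ with $\lambda_k\ge0$ and $\|w^k\|=1$. Pass to a subsequence with $e^k\to e$ and $w^k\to w$, and set $y^j=z^j+e+w/j$. Then $\|x^j-y^j\|\to0$ and

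$$\langle u^k,x^k-y^j\rangle=\langle u^k,z^k-z^j\rangle+\lambda_k\langle w^k,e^k-e-w/j\rangle.$$

The first term on the right is nonpositive by (8), and the last inner product tends to $-1/j$ as $k\to\infty$. Hence the left-hand side is nonpositive for large $k$, and Lemma 2.1 applies. □

The second lemma constructs a feasible set. Its last step is the familiar interpolation of points and normals by a convex hull (see, e.g., [11]). The main task is to make the points and normals compatible.

**Lemma 3.2** *Under the assumptions of Lemma 2.2, for each $\varepsilon>0$ there is an $S\in\mathcal C$ with $S^\infty=R_+d$ such that*

$$\liminf_{k\to\infty}\|x^k-P_S(x^k-f^k)\|\le M+\varepsilon.$$

*Proof.* The assumptions are inherited by subsequences of $\{(x^k,y^k,f^k)\}$. Put $p^k=x^k-\langle x^k,d\rangle d$. We may assume that $x^k\ne0$, that the vectors $u^k$ of Lemma 2.2 exist for all $k$, and that one of the following three cases occurs.

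*Case 1: $\{f^k\}$ is bounded and $p^k\to p$.* Let $S=p+R_+d$. For large $k$,

$$x^k-P_S(x^k-f^k)=p^k-p+\langle f^k,d\rangle d.$$

Since $(x^k-y^1)/\|x^k-y^1\|\to d$ and $\{f^k\}$ is bounded, (4) and (6) give $\limsup_k|\langle f^k,d\rangle|\le M$. This proves the lemma in Case 1.

In the other two cases, we first find $z^k$ and $v^k$ such that

$$\|z^k-x^k\|\to0,\qquad\limsup_{k\to\infty}\|v^k-f^k\|\le M+\varepsilon,\qquad\langle v^k,d\rangle>0, \tag{9}$$

and such that, for each $j$,

$$\langle v^k,z^j-z^k\rangle\ge0\quad\text{for all large }k. \tag{10}$$

*Case 2: $\{f^k\}$ is bounded and $0<\|p^k\|\to\infty$.* Let

$$z^k=x^k,\qquad v^k=u^k-\varepsilon\frac{p^k}{\|p^k\|}+\frac{d}{\|x^k\|}.$$

Then (9) holds, and $\{u^k\}$ and $\{v^k\}$ are bounded. By (7) with $j=1$, the numbers $\langle u^k,x^k\rangle$ are bounded above. Therefore

$$\langle v^k,z^k\rangle\le\langle u^k,x^k\rangle-\varepsilon\|p^k\|+1\to-\infty,$$

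which gives (10).

*Case 3: $\|f^k\|\to\infty$ and $f^k/\|f^k\|\to w$.* Let

$$\eta_k=\|x^k-y^k\|+\frac1k,\qquad z^k=x^k+\eta_kw,\qquad v^k=u^k+\frac d{\|x^k\|}.$$

Then (9) holds and $v^k/\|f^k\|\to w$. Fix $j$. By (7), the numbers $\langle v^k,y^j-x^k\rangle$ are bounded below. Since $z^j-z^k=(y^j-x^k)+(z^j-y^j)-\eta_kw$, we obtain

$$\liminf_{k\to\infty}\frac{\langle v^k,z^j-z^k\rangle}{\|f^k\|}\ge\langle w,z^j-y^j\rangle\ge\frac1j.$$

Thus (10) holds here too.

We finish Cases 2 and 3 together. For fixed $j$, (9) yields

$$\lim_{k\to\infty}\frac{\langle v^j,z^k-z^j\rangle}{\|x^k\|}=\langle v^j,d\rangle>0.$$

Using this and (10), we can choose indices one at a time to obtain an infinite set $\mathcal K$ with

$$\langle v^k,z^j-z^k\rangle\ge0\quad\forall j,k\in\mathcal K.$$

Let $S$ be the closed convex hull of $\{z^k\mid k\in\mathcal K\}$. For $k\in\mathcal K$, we have $\langle v^k,z-z^k\rangle\ge0$ for all $z\in S$, and hence $P_S(z^k-v^k)=z^k$. By nonexpansiveness,

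$$\|x^k-P_S(x^k-f^k)\|\le2\|x^k-z^k\|+\|v^k-f^k\|\quad\forall k\in\mathcal K.$$

The required estimate now follows from (9).

It remains to identify $S^\infty$. It contains $d$ because $z^k\to\operatorname{dir}d$. For $\delta\in(0,1)$, the closed convex cone $C_\delta=\{v\mid\langle v,d\rangle\ge(1-\delta)\|v\|\}$ contains all but finitely many $z^k$. Thus $S$ lies in the sum of $C_\delta$ and a closed ball, and so $S^\infty\subseteq C_\delta$. Letting $\delta\to0$ gives $S^\infty=R_+d$. □

*Proof of Theorem 3.1.* If the level set in (a) were unbounded, it would contain a sequence $x^k\to\operatorname{dir}d$ for some $d$. Lemma 3.1 with $f^k=F(x^k)$ would give $d\in S^\infty$ and $m_F(d)\le\alpha$, a contradiction.

For (b), choose $M$ and $\varepsilon>0$ with $m_F(d)<M<M+\varepsilon<\alpha$. Definition 2.2 provides sequences satisfying (6) with $f^k=F(x^k)$. Lemma 3.2 then gives a set $S$ with $S^\infty=R_+d$ and $r_S(x^k)<\alpha$ for infinitely many $k$.

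The first assertion follows from (a) and (b). □

The mapping $F_-$ in (3) shows that polyhedral sets do not suffice to test ray coercivity. Let $F=F_-$, let $S\subseteq R^2$ be a polyhedron, and suppose that $r_S(x^k)$ is bounded with $x^k\to\operatorname{dir}d$. By Lemma 3.1, (4) and (5), we have $a(x^k)<1$ for large $k$. Hence $q(x^k)$ is bounded, and the distance from $x^k$ to any fixed line tends to infinity. The point $P_S(x^k-F_-(x^k))$ is then eventually interior to $S$. This gives $r_S(x^k)=\|F_-(x^k)\|\ge2|x_2^k|\|x^k\|\to\infty$, a contradiction. So the residual of $F_-$ is level-bounded for every polyhedron, but not for the parabolic region of Section 2.

Together with Theorem 2.1, the main theorem replaces quantification over convex sets by quantification over finitely many real variables.

**Corollary 3.1** *There is an algorithm which, given a polynomial mapping $F$ with rational coefficients, decides whether $r_S$ is level-bounded for every $S\in\mathcal C$.*

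*Proof.* By Theorems 2.1 and 3.1, the property fails exactly when there are unit vectors $d,w$, real numbers $M>0$ and $c$, and one of the three systems below, such that for every $\varepsilon>0$ the system has a solution $x$ with $\|x\|>1/\varepsilon$ and $\|x/\|x\|-d\|<\varepsilon$:

1. $\|F(x)\|\le M$.
2. $\|F(x)\|>1/\varepsilon$ and $g_{M,d}(x)/\|F(x)\|<-1/\varepsilon$.
3. $\|F(x)\|>1/\varepsilon$, $\big\|F(x)/\|F(x)\|-w\big\|<\varepsilon$, $\big|g_{M,d}(x)/\|F(x)\|-c\big|<\varepsilon$ and $\langle w,x\rangle>c-\varepsilon$.

This is a first-order sentence over the ordered field of real numbers. Such sentences are decidable by the Tarski–Seidenberg theorem [2]. □

The next theorem identifies what strong coercivity adds to ray coercivity, namely uniformity in $S$. It also gives the best lower bound on $r_S$ that uses only one known feasible point.

**Theorem 3.2** *Let $F$ be any mapping and fix $y\in R^n$. For every $x$,*

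$$\min_{S\in\mathcal C,\ y\in S}r_S(x)=\tfrac12\max\{\|x-y+F(x)\|-\|x-y-F(x)\|,\,0\}. \tag{11}$$

*This quantity tends to $+\infty$ as $\|x\|\to\infty$ if and only if $F$ is strongly coercive.*

*Proof.* Let $p=x-F(x)$. If $y\in S$, then $z=P_S(p)$ satisfies $\langle p-z,y-z\rangle\le0$. Equivalently, $z$ lies in the closed ball with center $(p+y)/2$ and radius $\|p-y\|/2$. Conversely, every point $z$ of this ball is the projection of $p$ onto the segment $[y,z]$. The minimum in (11) is therefore the distance from $x$ to the ball, which is the right-hand side.

Call this quantity $\rho(x)$, and for $x\ne y$ put

$$h(x)=\frac{\langle F(x),x-y\rangle}{\|x-y\|+\|F(x)\|}.$$

The squares of the two norms in (11) differ by $4\langle F(x),x-y\rangle$. Their sum lies between $\|x-y\|+\|F(x)\|$ and twice that number. Hence $\max\{h,0\}\le\rho\le2\max\{h,0\}$.

If $h(x)\to\infty$, then strong coercivity follows because, for every $y'$,

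$$\langle F(x),x-y'\rangle\ge h(x)\|x-y\|+(h(x)-\|y-y'\|)\|F(x)\|.$$

Conversely, let $F$ be strongly coercive and let $C>0$. Apply (2) at the $2n$ points obtained by changing one coordinate of $y$ by $\pm C\sqrt n$. For large $\|x\|$, this gives

$$\langle F(x),x-y\rangle-C\sqrt n\,\|F(x)\|_\infty\ge C\|x-y\|,$$

and so $h(x)\ge C$. □

Section 4 of [13] proposes looking for conditions that use the structure of $S$. We give two exact ones. For the first, write $R^n=R^{n_1}\times\cdots\times R^{n_N}$ and let subscripts denote blocks.

**Theorem 3.3** *For any mapping $F$, the following are equivalent.*

*(a) $r_S$ is level-bounded for every product $S=\prod_{i=1}^NS_i$ of nonempty closed convex sets $S_i\subseteq R^{n_i}$.*

*(b) Whenever $\emptyset\ne I\subseteq\{1,\dots,N\}$, $x_i^k\to\operatorname{dir}d_i$ for $i\in I$, $\{x_i^k\}$ is bounded for $i\notin I$, and $\|x^k-y^k\|\to0$, we have*

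$$\max_{i\in I}\ \sup_j\ \limsup_{k\to\infty}\ \kappa_{d_i}(F_i(x^k);x_i^k,y_i^j)=+\infty.$$

*Proof.* Projection onto a product acts blockwise. Suppose that (a) fails. Then, for some product $S$, the residual is bounded along a sequence $\{x^k\}$ of the type described in (b). Apply Lemma 3.1 with $f^k=F_i(x^k)$ to each block $i\in I$ in turn, passing to nested subsequences. Its conclusion is preserved at each passage. Setting $y_i^k=x_i^k$ for $i\notin I$, we see that (b) fails.

If (b) fails, apply Lemma 3.2 to each block $i\in I$ in turn. This gives sets $S_i$ and a common subsequence along which these blocks of the residual vector are bounded. For $i\notin I$ take $S_i=\{0\}$, so that the corresponding block is the bounded vector $x_i^k$. Thus (a) fails. □

The second condition concerns a single set. It is related to Crouzeix's recession criterion for a nonempty bounded solution set [3], in which the supremum below is only required to be positive.

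**Theorem 3.4** *Let $F$ be continuous and monotone on $R^n$, and let $S\in\mathcal C$. Then $r_S$ is level-bounded if and only if*

$$\sup_{y\in S}\langle F(y),d\rangle=+\infty\quad\text{for every unit vector }d\in S^\infty. \tag{12}$$

*Proof.* Fix $y^0\in S$. Suppose that $r_S$ is not level-bounded, so that $r_S(x^k)\le M$ for some $M$ and some $x^k\to\operatorname{dir}d$. Use the notation of the proof of Lemma 3.1 with $f^k=F(x^k)$, and recall that $d\in S^\infty$. Put $b^k=y^0+2e^k$. By continuity, $B:=\sup_k\|F(b^k)\|$ is finite.

For $y\in S$, let $v=(y+y^0)/2\in S$. Then $(x^k-y)+(x^k-b^k)=2(z^k-v)$, so monotonicity and (8) give

$$\langle F(y),x^k-y\rangle+\langle F(b^k),x^k-b^k\rangle\le2\langle F(x^k),z^k-v\rangle\le2M\|z^k-v\|.$$

Dividing by $\|x^k\|$ and letting $k\to\infty$ yields $\langle F(y),d\rangle\le2M+B$. The bound is independent of $y$, so (12) fails.

Conversely, suppose that $\beta:=\sup_{y\in S}\langle F(y),d\rangle$ is finite for some unit vector $d\in S^\infty$. Put $b=(\beta+1)d$. The mapping $x\mapsto F(x)-b+(x-y^0)/k$ is continuous and strongly monotone, so its VIP on $S$ has a solution $x^k$ [4, Theorem 2.3.3]. Let $s^k=(x^k-y^0)/k$. Testing this VIP with $x^k+d$ gives $\langle s^k,d\rangle\ge1$, and hence $\|x^k-y^0\|\ge k$. Testing it with $y^0$ and using monotonicity gives

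$$\|s^k\|^2\le\langle b-F(x^k),s^k\rangle\le\langle b-F(y^0),s^k\rangle,$$

so $\{s^k\}$ is bounded. Since $x^k=P_S(x^k-F(x^k)+b-s^k)$, we have $r_S(x^k)\le\|b-s^k\|$. Thus $r_S$ is not level-bounded. □

## 4 Concluding Remarks

We have shown that ray coercivity is the weakest condition on $F$ that makes the natural residual function level-bounded for all closed convex feasible sets. The necessity concerns the whole family of sets. For one prescribed set and a nonmonotone mapping, Theorem 3.1(a) gives only a sufficient condition.

For product sets, it is stated without proof in [13, Section 4] that $r_S$ is level-bounded if

$$\lim_{\|x\|\to\infty}\ \max_{1\le i\le N}\frac{\langle F_i(x),x_i-y_i\rangle}{\|x-y\|}=+\infty \tag{13}$$

for all $y\in S$. This statement needs a correction. Let $S=R\times[0,1]$ and

$$F(x)=\big(x_1(x_2-2)^2,\ (1+x_1^2)x_2\big)^T,$$

and fix $y\in S$. If $|x_2|\ge3/2$, then $F_2(x)(x_2-y_2)\ge\|x\|^2/3$. If $|x_2|<3/2$ and $\|x\|$ is large, then $F_1(x)(x_1-y_1)\ge\|x\|^2/8$. Hence (13) holds, although $r_S((k,2)^T)=2$ for all $k$.

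The statement becomes true if (13) is required for all $y\in R^n$. Indeed, suppose that Theorem 3.3(b) fails for $\{x^k\}$ and $\{y^k\}$. For $i\in I$, take $y_i=y_i^1$. By (4), $\langle F_i(x^k),x_i^k-y_i\rangle$ is eventually at most a constant times $\|x_i^k-y_i\|$. For $i\notin I$, write $F_i(x^k)=\lambda_i^kw_i^k$ with $\lambda_i^k\ge0$ and $\|w_i^k\|=1$. Pass to a subsequence with $x_i^k\to\xi_i$ and $w_i^k\to w_i$, and take $y_i=\xi_i+w_i$. Then $\langle F_i(x^k),x_i^k-y_i\rangle\le0$ for large $k$. Thus (13) fails at this $y$.

## References

[1] S. Arefizadeh and A. Nedić, On non-monotone variational inequalities, arXiv:2510.02724, 2025.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] J.-P. Crouzeix, Pseudomonotone variational inequality problems: existence of solutions, *Math. Program.* 78 (1997) 305–314.

[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

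[5] C. Kanzow and M. Fukushima, Theoretical and numerical investigation of the D-gap function for box constrained variational inequalities, *Math. Program.* 83 (1998) 55–87.

[6] G. Li and K.F. Ng, Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems, *SIAM J. Optim.* 20 (2009) 667–690.

[7] M.H. Li, K.W. Meng and X.Q. Yang, Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, *J. Global Optim.* (2025), doi:10.1007/s10898-025-01558-6; numbering as in arXiv:2212.02759.

[8] J.-M. Peng, Equivalence of variational inequality problems to unconstrained minimization, *Math. Program.* 78 (1997) 347–355.

[9] J.-M. Peng and M. Fukushima, A hybrid Newton method for solving the variational inequality problem via the D-gap function, *Math. Program.* 86 (1999) 367–386.

[10] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer, Heidelberg, 1998.

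[11] A.B. Taylor, J.M. Hendrickx and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, *SIAM J. Optim.* 27 (2017) 1283–1313.

[12] P. Tseng, Growth behavior of a class of merit functions for the nonlinear complementarity problem, *J. Optim. Theory Appl.* 89 (1996) 17–37.

[13] N. Yamashita and M. Fukushima, On the level-boundedness of the natural residual function for variational inequality problems, *Pacific J. Optim.* 1 (2005) 625–630.
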